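\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nB}{n_{\mathrm B}}
\newcommand{\FR}{\widehat F_{\mathrm R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator*{\avg}{avg}

\title{Survey Data Integration for Entire Distribution Functions:\\ What Second-Order Inclusion Probabilities Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimated distribution functions are usually read at many thresholds at once. Flood and Mostafa (2024) proposed a residual-based estimator that combines covariates from a probability sample with responses from a nonprobability sample. Their theory concerns one threshold and uses only first- and second-order inclusion probabilities. We determine how far it extends to the maximum error over all thresholds. Consider designs with the same first- and second-order inclusion probabilities as simple random sampling of $n$ units out of $N$. Under a correct homoscedastic model, ignorable selection and regularity conditions, the expected maximum error is at most $\{(1-n/N)/n\}^{1/2}\{\Lambda_n+O(1)\}$, where $\Lambda_n=\pi^{-1}\int_1^{\sqrt n}|\varphi(\omega)|\,d\omega/\omega$ and $\varphi$ is the characteristic function of the regression error. We then construct a design under which no estimator based on the two files, without unit identifiers, has a smaller worst-case error to first order when $\Lambda_n\to\infty$. This lower bound holds for error laws that have an atom or a bounded density in the tails, and the leading constants agree as the regularity bounds on the population are relaxed. For these laws, uniform root-$n$ estimation is possible exactly when $\int_1^\infty|\varphi(\omega)|\,d\omega/\omega<\infty$. Having a density is neither necessary nor sufficient. The results extend to quantiles and to scale functions with finitely many equally frequent values. For the ordinary sample distribution function they give the sharp factor $(\log n)/(2\pi)$.
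\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent A published distribution of incomes or exposures serves users who choose their own thresholds, often after seeing the estimate. The relevant error is then the largest error over all thresholds. We study this error when a probability sample $\cA$ of size $n$ supplies covariates, and a nonprobability sample $\cB$ supplies covariates and responses. For a population $\cU$ of size $N$, the targets are the cumulative distribution function (CDF) and its quantiles,
\[
F_N(t)=\frac1N\sum_{u\in\cU}\ind(Y_u\le t),\qquad T_N(\alpha)=\inf\{t:F_N(t)\ge\alpha\}.
\]

Population means can be estimated from such data by mass imputation (Kim et al., 2021). For the CDF, Flood and Mostafa (2024) adapted the estimator of Chambers and Dunstan (1986). They fit a regression on $\cB$, attach the empirical residual distribution to every unit of $\cA$, and average with the sampling weights. At a fixed $t$, they derive the bias and variance at the limiting regression parameter and show that estimating this parameter has an $o_P(1)$ effect. The design of $\cA$ enters their assumptions and formulas only through the inclusion probabilities $\pi_u$ and $\pi_{uv}$.

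Uniform limit theory in survey sampling typically asks more of the design. Boistard et al.\ (2017) impose conditions up to fourth order, and Bertail et al.\ (2017) treat designs close to Poisson sampling. For general function classes, see Han and Wellner (2021) and the subsequent Comment (2026). With second moments alone, the classical tool is the inequality of Rademacher (1922) and Menchoff (1923), which bounds maximal partial sums at the cost of a logarithm. That order is attained even by three-wise independent signs (Narayanan, 2022). These results on partial sums leave three questions open. How much of the logarithm survives smoothing by the residual distribution? What is the constant for a sampling design? Can another estimator avoid the loss?

We answer these questions for designs that share $\pi_u$ and $\pi_{uv}$ with simple random sampling without replacement (SRS). Let $\varphi$ be the characteristic function of the error in a homoscedastic model. Under the conditions of Section~\ref{sec:main}, the worst-case expected maximum error is governed by
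\begin{equation}\label{eq:headline}
\sqrt{\frac{1-n/N}{n}}\;\cdot\;\frac1\pi\int_1^{\sqrt n}\frac{|\varphi(\omega)|}{\omega}\,d\omega .
\end{equation}
Theorem~\ref{thm:upper} shows that the error of the residual-based estimator is at most \eqref{eq:headline} plus $O(n^{-1/2})$. Theorem~\ref{thm:lower}, our main result, shows that every estimator based on files without unit identifiers has worst-case error at least $1-\eta$ times \eqref{eq:headline}, minus $O(n^{-1/2})$. Here $\eta>0$ is arbitrary, the regularity bound defining the class of populations depends on $\eta$, and the error law must have an atom or a bounded density in the tails. In this sense the estimator of Flood and Mostafa cannot be improved, even by a constant factor when the integral diverges. Its pointwise root-$n$ rate can be made uniform exactly when the integral converges.

The upper bound uses the smoothing method of Esseen (1945), with band-limited majorants as in Vaaler (1985). The lower bound starts from two known ideas: the link between Menchoff's example and the Hilbert matrix (Kwapie\'n and Pe\l czy\'nski, 1970), and the Fourier description of Toeplitz Schur multipliers (Bennett, 1977). The constant $1/\pi$ is familiar from triangular truncation of matrices (Angelos et al., 1992). The further steps are to realize the extremal matrix by a fixed-size design with exactly the first- and second-order inclusion probabilities of SRS, and to conceal the resulting distortion from every estimator.

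Section~\ref{sec:background} fixes the framework. Section~\ref{sec:main} states the bounds, Section~\ref{sec:examples} evaluates them for several error laws, and Section~\ref{sec:discussion} discusses their scope.

\section{Background and Preliminaries}\label{sec:background}

\noindent The units of $\cU=\{1,\dots,N\}$ carry fixed covariates $x_u$. Their responses follow the model
\begin{equation}\label{eq:model}
Y_u=m(x_u;\beta)+\nu(x_u)\epsilon_u ,
\end{equation}
where $m$ and $\nu>0$ are known functions and the errors are independent with CDF $G$ and characteristic function $\varphi$. We write $m_u=m(x_u;\beta)$ and $\nu_u=\nu(x_u)$, and set
\[
\bar F(t)=\E F_N(t)=\frac1N\sum_{u\in\cU}G\Big(\frac{t-m_u}{\nu_u}\Big).
\]
The samples $\cA$ and $\cB$ have sizes $n$ and $\nB$, and $f=n/N$. The analyst receives the two files in Table~\ref{tab:data}. Each is an unordered list of records without unit identifiers. An \emph{estimator} is any possibly randomized function of these files. It may use $N$ and $G$.

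\begin{table}[h]
\centering
\caption{Contents of the two files.}\label{tab:data}
\begin{tabular}{lccc}
\toprule
Sample & Weight $\pi_u^{-1}$ & Covariates $x_u$ & Response $Y_u$\\
\midrule
$\cA$ & yes & yes & no\\
$\cB$ & no & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[Ignorability and Positivity]
Selection is ignorable if $\cA$, $\cB$ and $(\epsilon_u)_{u\in\cU}$ are mutually independent. It is $L$-positive if $\Pr(u\in\cB)$ depends on $u$ only through $x_u$ and lies between $\nB/(LN)$ and $L\nB/N$.
\end{definition}

\begin{definition}[SRS-Equivalent Design]
A design of fixed size $n$ is SRS-equivalent if $\pi_u=n/N$ and $\pi_{uv}=n(n-1)/\{N(N-1)\}$ for all $u\ne v$.
\end{definition}

Such designs go back to Chakrabarti (1963) and Wynn (1977). Controlled sampling uses them because they preserve the variance formulas of SRS (Rao and Nigam, 1990). In particular, the sample mean of any variable $z$ has variance at most $\sigma_n^2N^{-1}\sum_uz_u^2$, where
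\[
\sigma_n^2=\frac{N-n}{n(N-1)} .
\]
The bias and variance formulas of Flood and Mostafa (2024) are the same for all these designs.

\section{Estimators and Asymptotic Results}\label{sec:main}

\subsection{Residual-based CDF Estimator}

Let $\widehat\beta$ be fitted on $\cB$, and let $\widehat G$ be the empirical CDF of the residuals $\{Y_j-m(x_j;\widehat\beta)\}/\nu_j$, $j\in\cB$. The estimator of Flood and Mostafa and its version with known $(\beta,G)$ are
\[
\FR(t)=\frac1N\sum_{i\in\cA}\frac1{\pi_i}\widehat G\Big(\frac{t-m(x_i;\widehat\beta)}{\nu_i}\Big),\qquad
\widetilde F(t)=\frac1N\sum_{i\in\cA}\frac1{\pi_i}G\Big(\frac{t-m_i}{\nu_i}\Big).
\]
All our bounds are expressed through
\begin{equation}\label{eq:Lambda}
\kappa(\omega)=\Big\{\frac1N\sum_{u\in\cU}|\varphi(\nu_u\omega)|^2\Big\}^{1/2},\qquad
\Lambda_n=\frac1\pi\int_1^{\sqrt n}\frac{\kappa(\omega)}{\omega}\,d\omega .
\end{equation}
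The number $\kappa(\omega)$ is the root mean square of $\E(e^{\ii\omega Y}\mid x)$ over the population. It measures how much the covariates say about the response at resolution $1/\omega$. We always have $0\le\Lambda_n\le(\log n)/(2\pi)$.

\subsection{Asymptotic Results}

Fix constants $b\ge2$ and $L\ge1$. Everything else, including $G$, may vary with $n$.

\begin{assumption}\label{a:size}
$\nB\ge n/b$ and $\max(n,\nB)\le(1-1/b)N$.
\end{assumption}

\begin{assumption}\label{a:design}
For some $\sigma^2\le b/n$ and every $z\in\mathbb R^N$,
\[
\mathrm{Var}\Big(\frac1N\sum_{i\in\cA}\frac{z_i}{\pi_i}\Big)\le\frac{\sigma^2}{N}\sum_{u\in\cU}z_u^2 .
\]
\end{assumption}

\begin{assumption}\label{a:model}
Model \eqref{eq:model} holds with $\E\epsilon=0$, $\E\epsilon^2\le b$ and $1/b\le\nu_u\le b$. Selection is ignorable.
\end{assumption}

\begin{assumption}\label{a:smooth}
$\max_u|m_u|\le L$, and $\bar F(t+y)-\bar F(t)\le L(y+n^{-1/2})$ for all $t$ and all $y\ge0$.
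\end{assumption}

\begin{assumption}\label{a:beta}
$\E\max_u\{m(x_u;\widehat\beta)-m_u\}^2\le L/n$.
\end{assumption}

Assumption~\ref{a:size} covers the nonvanishing sampling fractions of Flood and Mostafa as well as vanishing ones. Assumption~\ref{a:design} bounds the design effect. It is a uniform version of their variance condition, and it holds with $\sigma=\sigma_n$ for SRS-equivalent designs. Assumption~\ref{a:model} places no smoothness on $G$. Assumption~\ref{a:smooth} bounds the regression values and quantifies their requirement that the limiting CDF be smooth. Assumption~\ref{a:beta} is root-$n$ consistency in mean square. Least squares satisfies it for bounded covariates and a well-conditioned design matrix in $\cB$.

All proofs are in the Appendix. We begin with the error caused by sampling $\cA$.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{a:design}--\ref{a:smooth}, $\{\E\|\widetilde F-\bar F\|_\infty^2\}^{1/2}\le\sigma\Lambda_n+Cn^{-1/2}$, where $C$ depends only on $b$ and $L$.
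\end{lemma}

Estimating $\beta$ and $G$ changes only the second term.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:size}--\ref{a:beta},
\[
\big\{\E\|\FR-F_N\|_\infty^2\big\}^{1/2}\le\sigma\Lambda_n+Cn^{-1/2},
\]
where $C$ depends only on $b$ and $L$.
\end{theorem}

When $\Lambda_n$ is bounded, Theorem~\ref{thm:upper} gives a uniform root-$n$ rate with no condition on higher-order inclusion probabilities. We next show that the term $\sigma\Lambda_n$ is unavoidable.

\subsection{A Lower Bound for Alternative CDF Estimators}

The lower bound needs two more conditions.

\begin{assumption}\label{a:lower}
\textup{(A)} For some $R\le b$ and $v_1,\dots,v_R\in[1/b,b]$, the population consists of $R$ groups of equal size, and $\nu_u=v_r$ in group $r$. \textup{(B)} The law $G$ has a density bounded by $b$ outside $[-b,b]$, or it has an atom of mass at least $1/b$.
\end{assumption}

Part (A) includes the homoscedastic model. For suitable $b$, part (B) includes every law with bounded support, every law with a bounded density and every discrete law.

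It suffices to consider the simple model $x=(x_1,x_2)$, $m(x;\beta)=\beta x_1$, $\nu(x)=x_2$. Fix $N,n,\nB,G$ and $v_1,\dots,v_R$ as in Assumptions~\ref{a:size}, \ref{a:model} and \ref{a:lower}. Let $\mathcal P_L$ consist of all choices of covariates with these scale groups, coefficient $\beta$, SRS-equivalent design for $\cA$, and ignorable $L$-positive selection of $\cB$ for which Assumptions~\ref{a:smooth} and \ref{a:beta} hold with the least squares estimator. The minimax risk is
\[
\mathcal R_n(L)=\inf_{\widehat F}\ \sup_{\mathcal P_L}\ \E\|\widehat F-F_N\|_\infty .
\]

The construction rests on the following lemma. It shows that a random distortion of stratum sample sizes can be built into an SRS-equivalent design, provided that its covariance stays below that of SRS and the strata have room for it.

\begin{lemma}\label{lem:complete}
Divide $N'=JM$ units into $J\ge3$ strata of size $M$. For an integer $0<n'<N'$, put $\tau'^2=n'(N'-n')/\{J(N'-1)\}$. Let $W\in\mathbb Z^J$ be a random vector with mean zero and coordinates summing to zero. Suppose that $\E WW^\top\preceq(\tau'^2-1)I$ and, with probability one,
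\[
\max_j|W_j|+\sqrt{n'}+3\le\min\{n'/J,\ M-n'/J\}.
\]
Then there is a random $V\in\mathbb Z^J$, independent of $W$, such that stratified SRS with stratum sample sizes $V+W$ is an SRS-equivalent design of size $n'$.
\end{lemma}

We apply Lemma~\ref{lem:complete} to a number of strata of order $\sqrt n$, ordered by regression value. The distortion is centered at a random threshold, and its Fourier phases are matched to those of $\varphi$. Each frequency has no more variance than under SRS, but all frequencies push the estimate in the same direction at that threshold. The population sizes of the strata are then made uncertain enough that a distorted sample looks like an undistorted sample from another population.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{a:size}, \ref{a:model} and \ref{a:lower} hold. For every $\eta\in(0,1)$ there are $L_0$, $C$ and $n_0$, depending only on $\eta$ and $b$, such that
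\[
\mathcal R_n(L)\ge\sigma_n\{(1-\eta)\Lambda_n-C\}\qquad\text{for all }L\ge L_0\text{ and }n\ge n_0 .
\]
The bound holds with $\beta=1$ known and with a single design that does not depend on the estimator.
\end{theorem}

The two theorems together give the following characterization.

\begin{corollary}\label{cor:minimax}
Suppose that Assumptions~\ref{a:size}, \ref{a:model} and \ref{a:lower} hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\Lambda_n\to\infty$, then
\[
\lim_{L\to\infty}\liminf_{n\to\infty}\frac{\mathcal R_n(L)}{\sigma_n\Lambda_n}
=\lim_{L\to\infty}\limsup_{n\to\infty}\frac{\mathcal R_n(L)}{\sigma_n\Lambda_n}=1 .
\]
The same is true of the maximum risk of $\FR$ over $\mathcal P_L$.
\item[(b)] For fixed $G$ and $v_1,\dots,v_R$, we have $\mathcal R_n(L)=O(n^{-1/2})$ for every sufficiently large $L$ if and only if
\begin{equation}\label{eq:criterion}
\int_1^\infty\frac{|\varphi(\omega)|}{\omega}\,d\omega<\infty .
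\end{equation}
\end{enumerate}
\end{corollary}

The estimator $\FR$ attains these bounds without knowing $G$ and without tuning. The case $\epsilon\equiv0$ also settles the problem in which the response is measured in $\cA$. There the Horvitz--Thompson estimator $\widehat F_\pi$ is the sample CDF.

\begin{corollary}\label{cor:HT}
Let $n\to\infty$ with $n/N$ bounded away from one. Taking the supremum over all fixed response vectors in $\mathbb R^N$ and all SRS-equivalent designs,
\[
\sup\E\|\widehat F_\pi-F_N\|_\infty=\{1+o(1)\}\sqrt{\frac{1-f}{n}}\;\frac{\log n}{2\pi}.
\]
No estimator based on the unlabelled sample values has a smaller leading constant.
\end{corollary}

The constant is half of the $1/\pi$ that occurs in triangular truncation. Because a CDF is monotone, rank scales finer than $n^{-1/2}$ contribute only $O(n^{-1/2})$.

\subsection{Quantile Estimation}

For an estimated quantile function $\widehat T$, define the maximum rank error
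\[
\rho(\widehat T)=\sup_{0<\alpha<1}\max\big\{0,\ \alpha-F_N(\widehat T(\alpha)),\ F_N(\widehat T(\alpha)-)-\alpha\big\}.
\]
It vanishes for $\widehat T=T_N$. The quantile estimator of Flood and Mostafa is $\widehat T_{\mathrm R}(\alpha)=\inf\{t:\FR(t)\ge\alpha\}$.

\begin{corollary}\label{cor:quantile}
Under an SRS-equivalent design, $\rho(\widehat T_{\mathrm R})\le\|\FR-F_N\|_\infty$. Every quantile estimator satisfies $\sup_{\mathcal P_L}\E\rho(\widehat T)\ge\mathcal R_n(L)$. Hence Corollary~\ref{cor:minimax} holds, under the same assumptions, for the maximum rank error.
\end{corollary}

\section{Examples}\label{sec:examples}

\noindent For unimodal errors, $\Lambda_n$ can be read directly from the error distribution.

\begin{proposition}\label{prop:unimodal}
Let $G$ be unimodal with mode $\mu$, and let $1/b\le\nu_u\le b$ for all $u$. Then
\[
\Lambda_n=\frac1\pi\,\E\min\Big\{\log^+\frac1{|\epsilon-\mu|},\ \frac12\log n\Big\}+O(1),
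\]
with a remainder bounded in terms of $b$ alone. A unimodal density $g$ satisfies \eqref{eq:criterion} if and only if $\int g\log^+g<\infty$.
\end{proposition}

Table~\ref{tab:examples} lists several error laws, all of which satisfy Assumption~\ref{a:lower}(B).

\begin{table}[h]
\centering
\caption{The factor $\Lambda_n$ when $\nu\equiv1$.}\label{tab:examples}
\begin{tabular}{ll}
\toprule
Error law & $\Lambda_n$\\
\midrule
Fixed bounded density & $O(1)$\\
Centered Cantor distribution & $O(1)$\\
Density $\propto|y|^{-1}\{\log(1/|y|)\}^{-1-\gamma}$ on $|y|\le e^{-2}$, $0<\gamma<1$ & of order $(\log n)^{1-\gamma}$\\
One atom of mass $\lambda$ plus a bounded density & $\lambda(\log n)/(2\pi)+O(1)$\\
$\pm1$ with equal probabilities & $(\log n)/\pi^2+O(1)$\\
Normal with variance $s_n^2\le1$ & $\{\log\min(n,s_n^{-2})\}/(2\pi)+O(1)$\\
\bottomrule
\end{tabular}
\end{table}

The second and third rows show that having a density is neither necessary nor sufficient for the root-$n$ rate. The fourth row describes, for example, a response that agrees exactly with a register value for a fraction of the units. The last row shows that the loss also occurs with normal errors, and that it grows as the fit improves. Covariates that predict the response closely give the design more control over the sample distribution of that response.

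\section{Discussion}\label{sec:discussion}

\noindent First- and second-order inclusion probabilities determine the variance of $\widetilde F$ at each threshold. For the whole curve, SRS-equivalence guarantees an error of $\sigma_n\Lambda_n+O(n^{-1/2})$ under our conditions, and no estimator can lower the leading term. A better guarantee needs more information about the design or the population. Third-order inclusion probabilities are not enough in general. If $n=N/2$, use the sample of Theorem~\ref{thm:lower} or its complement, each with probability one half. The centered inclusion indicators then have vanishing odd moments, so the third-order probabilities also equal those of SRS, while at least half of the lower bound remains.

The results have several limits. The loss is at most logarithmic, and the extremal design is constructed for the purpose; we do not claim that designs in routine use behave like it. The lower bound does not cover files with identifiers that permit linkage to each other or to the frame, and it requires Assumption~\ref{a:lower}. When $\Lambda_n$ is bounded, the remainder has the same order as the leading term, so the exact constant is not determined.

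\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\leavevmode\par
Angelos, J. R., Cowen, C. C., \& Narayan, S. K. (1992). Triangular truncation and finding the norm of a Hadamard multiplier. \emph{Linear Algebra and its Applications, 170}, 117--135.

Bennett, G. (1977). Schur multipliers. \emph{Duke Mathematical Journal, 44}, 603--639.

Bertail, P., Chautru, E., \& Cl\'emen\c con, S. (2017). Empirical processes in survey sampling with (conditional) Poisson designs. \emph{Scandinavian Journal of Statistics, 44}, 97--111.

Boistard, H., Lopuha\"a, H. P., \& Ruiz-Gazen, A. (2017). Functional central limit theorems for single-stage sampling designs. \emph{Annals of Statistics, 45}, 1728--1758.

Chakrabarti, M. C. (1963). On the use of incidence matrices of designs in sampling from finite populations. \emph{Journal of the Indian Statistical Association, 1}, 78--85.

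Chambers, R. L., \& Dunstan, R. (1986). Estimating distribution functions from survey data. \emph{Biometrika, 73}, 597--604.

Comment on ``Complex sampling designs: Uniform limit theorems and applications''. (2026). arXiv:2612.07735.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Mathematica, 77}, 1--125.

Flood, J. R. A., \& Mostafa, S. A. (2024). Survey data integration for distribution function and quantile estimation. arXiv:2409.14284.

Han, Q., \& Wellner, J. A. (2021). Complex sampling designs: Uniform limit theorems and applications. \emph{Annals of Statistics, 49}, 459--485.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association, 58}, 13--30.

Kim, J. K., Park, S., Chen, Y., \& Wu, C. (2021). Combining non-probability and probability survey samples through mass imputation. \emph{Journal of the Royal Statistical Society A, 184}, 941--963.

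Kwapie\'n, S., \& Pe\l czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica, 34}, 43--68.

Menchoff, D. (1923). Sur les s\'eries de fonctions orthogonales. \emph{Fundamenta Mathematicae, 4}, 82--105.

Narayanan, S. (2022). Three-wise independent random walks can be slightly unbounded. \emph{Random Structures \& Algorithms, 61}, 573--598.

Rademacher, H. (1922). Einige S\"atze \"uber Reihen von allgemeinen Orthogonalfunktionen. \emph{Mathematische Annalen, 87}, 112--138.

Rao, J. N. K., \& Nigam, A. K. (1990). Optimal controlled sampling designs. \emph{Biometrika, 77}, 807--814.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bulletin of the American Mathematical Society, 12}, 183--216.

Wynn, H. P. (1977). Convex sets of finite population plans. \emph{Annals of Statistics, 5}, 414--418.
\par\endgroup

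\appendix
\section*{Appendix: Proofs}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

Throughout, $\sinc y=(\sin y)/y$, and $\|\cdot\|$ is the Euclidean or operator norm. The constant $C$ may change between occurrences.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Put $\Omega=\sqrt n$. Let $\Psi$ be the CDF with density proportional to $\sinc^4(y/4)$. Its characteristic function $\varphi_\Psi$ vanishes outside $[-1,1]$ and satisfies $|\varphi_\Psi(\omega)-1|\le C|\omega|$. The function $\sinc^2(y/2)+\sinc^2((y+\pi)/2)$ lies between two positive multiples of $(1+y^2)^{-1}$, and its Fourier transform also vanishes outside $[-1,1]$. A fixed multiple $q$ of it therefore satisfies $|\ind(y\ge0)-\Psi(y)|\le q(y)$.

Let $H=\widetilde F-\bar F$. Since $\widetilde F$ and $\bar F$ are nondecreasing and $\widetilde F+\bar F=H+2\bar F$,
\begin{equation}\label{eq:three}
|H(t)|\le\Big|\int\Psi(\Omega(t-y))\,dH(y)\Big|+\Big|\int q(\Omega(t-y))\,dH(y)\Big|+2\int q(\Omega(t-y))\,d\bar F(y).
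\end{equation}
By Assumption~\ref{a:smooth}, each half-open interval of length $1/\Omega$ has $\bar F$-mass at most $2L/\Omega$. The last term is thus at most $C/\Omega$.

Let $\chi(\omega)=\int e^{\ii\omega y}dH(y)$. The signed measure $dH-\chi(0)\,d\Psi$ has total mass zero, a finite first moment and transform $\chi-\chi(0)\varphi_\Psi$. Fourier inversion in the first two terms of \eqref{eq:three} gives
\begin{equation}\label{eq:fourier}
\|H\|_\infty\le|\chi(0)|+\frac1\pi\int_0^1\frac{|\chi(\omega)-\chi(0)\varphi_\Psi(\omega)|}{\omega}\,d\omega
+\frac1\pi\int_1^\Omega\frac{|\chi(\omega)|}{\omega}\,d\omega+\frac C\Omega\int_0^\Omega|\chi(\omega)|\,d\omega+\frac C\Omega .
\end{equation}
Now $\chi(\omega)$ is the error of the Horvitz--Thompson mean of $e^{\ii\omega m_u}\varphi(\nu_u\omega)$. Assumption~\ref{a:design}, applied to real and imaginary parts, yields $\E|\chi(\omega)|^2\le\sigma^2\kappa(\omega)^2\le\sigma^2$. Likewise, $\chi(\omega)-\chi(0)\varphi_\Psi(\omega)$ is the error for $e^{\ii\omega m_u}\varphi(\nu_u\omega)-\varphi_\Psi(\omega)$. This variable has modulus at most $C\omega$, so the error has mean square at most $C\sigma^2\omega^2$. Minkowski's inequality applied to \eqref{eq:fourier} proves the lemma.
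\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta=\max_u|m(x_u;\widehat\beta)-m_u|$, and let $\widehat G_0$ be the empirical CDF of the true errors in $\cB$. Replacing $\beta$ by $\widehat\beta$ moves each residual and each standardized threshold by at most $b\Delta$. Since $\nu_i\le b$,
\[
\widehat G_0\Big(\frac{t-2b^2\Delta-m_i}{\nu_i}\Big)\le\widehat G\Big(\frac{t-m(x_i;\widehat\beta)}{\nu_i}\Big)\le\widehat G_0\Big(\frac{t+2b^2\Delta-m_i}{\nu_i}\Big).
\]
With $\widehat N=\sum_{i\in\cA}\pi_i^{-1}$, Assumption~\ref{a:smooth} gives
\[
\|\FR-F_N\|_\infty\le\|\widetilde F-\bar F\|_\infty+L(2b^2\Delta+n^{-1/2})+\frac{\widehat N}N\|\widehat G_0-G\|_\infty+\|F_N-\bar F\|_\infty .
\]
For $k$ independent variables, the squared maximum distance between the empirical CDF and its expectation has mean at most $16/k$, by symmetrization and Doob's inequality. This applies to $\widehat G_0$ and to $F_N$. Also, $\widehat N$ is independent of $\widehat G_0$, and $\E(\widehat N/N)^2\le1+\sigma^2$. The result follows from Lemma~\ref{lem:smooth} and Assumptions~\ref{a:size} and \ref{a:beta}.
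\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Under stratified SRS with random sizes $n_j$, the first- and second-order inclusion probabilities are $\E n_j/M$, $\E\{n_j(n_j-1)\}/\{M(M-1)\}$ and $\E(n_jn_{j'})/M^2$. SRS is itself such a design. Its sizes have mean $(n'/J)\mathbf1$ and covariance $\tau'^2\Pi$, where $\Pi=I-\mathbf1\mathbf1^\top/J$. It suffices to match these two moments.

Put $\varrho=J/\{2(J-1)\}\le1$ and $\Sigma=(\tau'^2-\varrho)\Pi-\E WW^\top$. Since $W\perp\mathbf1$, we have $0\preceq\Sigma\preceq\tau'^2\Pi$. Let
\[
V^0=(n'/J)\mathbf1+\Sigma^{1/2}\zeta ,
\]
where $\zeta$ is a vector of independent fair signs. The coordinates of $V^0$ sum to $n'$ and differ from $n'/J$ by at most $\tau'\sqrt J\le\sqrt{n'}$.

It remains to round $V^0$. A number $k+y$, with $k\in\mathbb Z$ and $|y|\le1/2$, can be rounded to $k-1$, $k$ or $k+1$ with probabilities
\[
\tfrac12(\tfrac12-y)^2,\qquad \tfrac34-y^2,\qquad \tfrac12(\tfrac12+y)^2 .
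\]
Whatever the value of $y$, the rounding error has mean zero, variance $1/4$ and modulus at most $3/2$. List the strata in uniformly random order and round the $J$ partial sums of $V^0$ independently in this way. Call the errors $e_1,\dots,e_J$, and put $e_0=e_J$, which is an integer. Obtain $V$ by adding $e_j-e_{j-1}$ to the $j$th listed coordinate of $V^0$.

Then $V$ is an integer vector with sum $n'$, and no coordinate has moved by more than $3$. Given $V^0$, the vector $V-V^0$ has mean zero. Its covariance is invariant under permutations and has diagonal $1/2$ and zero row sums, so it equals $\varrho\Pi$. Taking all this randomness independent of $W$, we find that $V+W$ has mean $(n'/J)\mathbf1$ and covariance $\Sigma+\varrho\Pi+\E WW^\top=\tau'^2\Pi$. Its coordinates lie in $[0,M]$ by hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It is enough to prove the bound with $1-10\eta$ in place of $1-\eta$, for $\eta\le1/(10b)$. Constants, and the meaning of ``large $n$'', depend only on $\eta$ and $b$. With a sufficiently small absolute constant $c_0$, set
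\[
c=\frac{c_0\eta^2}{b^2},\qquad K=\lfloor c\sqrt n\rfloor,\qquad J=KR,\qquad \ell=\frac{b^3}{\eta^2},\qquad h=\frac\ell K,\qquad\tau^2=\frac{n(1-f)}J .
\]
Then
\begin{equation}\label{eq:sizes}
J\le cb\sqrt n,\qquad \tau^2\ge\frac{\sqrt n}{cb^2}\ge6\sqrt n,\qquad\sqrt J\le\eta\tau .
\end{equation}
The covariate will take the $J$ values $(kh,v_r)$, with $1\le k\le K$ and $1\le r\le R$. We call $j=(k,r)$ a cell, and allow the estimator to see the cell of each record even if some $v_r$ coincide. Take $\beta=1$.

Let $D=\lceil\eta K\rceil$ and $\cT=\{D+1,\dots,K-D\}$. For large $n$, $K'=|\cT|\ge(1-3\eta)K$. We write $\avg_a$ for the average over $a\in\cT$. With $G_r(y)=G(y/v_r)$, define $\Gamma_a\in[0,1]^J$ by
\[
\Gamma_a(k,r)=G_r((a-k)h).
\]
This is the probability that a unit in cell $(k,r)$ has $Y\le ah$.

\medskip\noindent\emph{Step 1: the distortion.} We construct vectors $w_a\in\mathbb Z^J$, $a\in\cT$, such that
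\begin{align}
&\textstyle\sum_kw_a(k,r)=0\quad\text{for all }a\text{ and }r,\label{eq:w1}\\
&\avg_aw_aw_a^\top\preceq(1-2\eta)^2\tau^2I,\label{eq:w2}\\
&\avg_ag_a\ge\sigma_n\{(1-8\eta)\Lambda_n-C\},\qquad\text{where } g_a=\langle w_a,\Gamma_a\rangle/n .\label{eq:w3}
\end{align}

Let $\psi$ be the even function that equals one on $[0,Dh]$, decreases linearly to zero at $(K-D)h$, and vanishes beyond. The number of pairs $(a,k)\in\cT\times\{1,\dots,K\}$ with $a-k=d$ is $K'\psi(dh)$. Define
\[
\widehat\gamma_r(\theta)=\sum_{d\in\mathbb Z}\psi(dh)G_r(dh)e^{\ii\theta d},\qquad
z_r(d)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\widehat\gamma_r(\theta)}{\|\widehat\gamma(\theta)\|}e^{-\ii\theta d}\,d\theta ,
\]
where $\widehat\gamma=(\widehat\gamma_1,\dots,\widehat\gamma_R)$ and $0/0=0$. The numbers $z_r(d)$ are real by conjugate symmetry. Let $Z$ be the $K'\times J$ matrix with rows $Z_a(k,r)=z_r(a-k)$. It is a section of a convolution operator whose vector-valued symbol has norm at most one. Hence $\|Z\|\le1$. By Parseval's identity,
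\begin{equation}\label{eq:parseval}
\avg_a\langle Z_a,\Gamma_a\rangle=\sum_{r,d}z_r(d)\psi(dh)G_r(dh)=\frac1\pi\int_0^\pi\|\widehat\gamma(\theta)\|\,d\theta .
\end{equation}

To evaluate this integral, let $\mu_r$ be the signed measure $d(\psi G_r)=\psi\,dG_r+\psi'G_r\,dy$. Its total variation is at most $3$. Summation by parts gives
\[
(1-e^{\ii\theta})\widehat\gamma_r(\theta)=\int e^{\ii\theta\lceil y/h\rceil}\,d\mu_r(y),
\]
which differs from $\int e^{\ii\theta y/h}d\mu_r(y)$ by at most $3|\theta|$. Since $|\psi'|\le1$, the function $\psi'G_r$ has variation at most $5$, and its Fourier transform at $\omega>0$ has modulus at most $5/\omega$. Define
\[
\kappa_\psi(\omega)=\Big\{\frac1R\sum_r\Big|\int\psi(y)e^{\ii\omega y}\,dG_r(y)\Big|^2\Big\}^{1/2}.
\]
Using $|1-e^{\ii\theta}|\le\theta$, we obtain for $\theta>0$
\[
R^{-1/2}\|\widehat\gamma(\theta)\|\ge\theta^{-1}\{\kappa_\psi(\theta/h)-5h/\theta-3\theta\}.
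\]
Integrate over $\theta\in[h,1]$. Because $\kappa_\psi\le1$ and $1\le h\sqrt n\le C$, this yields
\begin{equation}\label{eq:kpsi}
R^{-1/2}\avg_a\langle Z_a,\Gamma_a\rangle\ge\frac1\pi\int_1^{\sqrt n}\frac{\kappa_\psi(\omega)}\omega\,d\omega-C .
\end{equation}

We next remove $\psi$, which equals one on $[-b^3/\eta,b^3/\eta]$. The difference $|\kappa-\kappa_\psi|$ is at most the root mean square over $r$ of the Fourier transforms of $(1-\psi)\,dG_r$. In the first case of Assumption~\ref{a:lower}(B), these measures have mass at most one and densities at most $b^2$. Plancherel's theorem and the Cauchy--Schwarz inequality give $\int_1^\infty|\kappa-\kappa_\psi|\,d\omega/\omega\le C$.

In the second case, Chebyshev's inequality gives $|\kappa-\kappa_\psi|\le\eta/b^2$. Let $\epsilon'$ be an independent copy of $\epsilon$. We have $\kappa\ge\kappa^2$ and $\Pr(\epsilon=\epsilon')\ge b^{-2}$, and $\int_x^y(\cos u)\,du/u$ is bounded below over $0<x<y$. Therefore
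\[
\Lambda_n\ge\frac1{\pi R}\sum_r\E\int_1^{\sqrt n}\frac{\cos\{\omega v_r(\epsilon-\epsilon')\}}\omega\,d\omega\ge\frac{\log n}{2\pi b^2}-C .
\]
In both cases, the right side of \eqref{eq:kpsi} is at least $(1-\eta)\Lambda_n-C$.

Let $P$ be the orthogonal projection of $\mathbb R^J$ onto the vectors with zero sum in every group. As $I-P$ has rank $R$, we have $\sum_a\|(I-P)Z_a\|^2\le R$. Consequently
\[
\big|\avg_a\langle(I-P)Z_a,\Gamma_a\rangle\big|\le(RJ/K')^{1/2}\le C .
\]
Put $w_a^0=(1-3\eta)\tau\sqrt{K'}\,PZ_a$. Within each group, round the partial sums of $w_a^0$ down and take differences. This gives an integer vector $w_a$ that satisfies \eqref{eq:w1} and is within one of $w_a^0$ in every coordinate. For a unit vector $y$, \eqref{eq:sizes} gives
\[
\{\avg_a\langle w_a,y\rangle^2\}^{1/2}\le(1-3\eta)\tau+\sqrt J\le(1-2\eta)\tau ,
\]
which is \eqref{eq:w2}. Rounding changes $g_a$ by at most $J/n\le C\sigma_n$. Finally, for large $n$,
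\[
\frac{(1-3\eta)\tau\sqrt{K'R}}n=(1-3\eta)\sqrt{\frac{K'}K}\sqrt{\frac{1-f}n}\in[(1-7\eta)\sigma_n,\ \sigma_n].
\]
This proves \eqref{eq:w3}. Note also that \eqref{eq:w2} implies
\begin{equation}\label{eq:w4}
\|w_a\|^2\le K'\tau^2\le n\qquad\text{for every }a .
\end{equation}

\medskip\noindent\emph{Step 2: a prior on populations.} Place $M=\lfloor(1-\eta)N/J\rfloor$ fixed \emph{core} units in every cell. Call the remaining $N/R-KM$ units of each group \emph{spare}, and assign them home cells in that group as evenly as possible. Each cell is home to between $\eta N/J-1$ and $\eta N/J+2$ spare units.

Draw $p_j$ independently from the Beta$(3,3)$ law. Given these values, each spare unit with home $j$ independently \emph{stays} there with probability $p_j$. Otherwise it \emph{moves} to a uniformly chosen cell of its group, possibly the same one. Let $E_0$ be the event that no cell ends with more than $3M$ units. The number of movers arriving in a cell is dominated by a binomial variable with mean at most $M/2$. Thus $\Pr(E_0^c)\le Je^{-M/6}=o(n^{-1/2})$.

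Let $\cB$ be a quota sample, taking an SRS of prescribed size $\lfloor\nB/J\rfloor$ or $\lceil\nB/J\rceil$ from each cell. These quotas are at most $M$ for large $n$. The file of $\cB$ has the same law for every population under the prior.

On $E_0$, the conditions defining $\mathcal P_L$ hold for all $L\ge L_0(\eta,b)$. The selection probabilities lie between $\nB/(6N)$ and $4\nB/N$. We have $|m_u|\le\ell$, and counting grid points gives
\[
\bar F(t+y)-\bar F(t)\le\frac{3MR}N\Big(\frac yh+1\Big)\le3\Big(\frac y\ell+\frac1K\Big).
\]
Lastly, the sum of $x_1^2$ over $\cB$ is at least $\nB\ell^2/6$. Least squares therefore satisfies $\ell^2\E(\widehat\beta-1)^2\le6b^4/n$.

\medskip\noindent\emph{Step 3: the design.} Draw a preliminary SRS $\cA_0$ of size $n$ from $\cU$. Let $n'$ be its number of core units, and put $f'=n'/(JM)$. Let $Q_j$ be its number of spare units with home $j$. Define
\[
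E_1=\big\{|f'-f|\le\eta f(1-f)\ \text{ and }\ Q_j\ge\eta n/(4J)\text{ for all }j\big\}.
\]
Chebyshev's inequality for $n'$ and the Chernoff bound for the hypergeometric variables $Q_j$ (Hoeffding, 1963) show that $\Pr(E_1)\ge1-\eta$ for large $n$. Both $n'$ and $E_1$ are determined by the spare part of $\cA_0$.

Independently of everything so far, draw $a$ uniformly from $\cT$ and a fair sign $s$. Put $W=sw_a$. On $E_1$, both $\tau'^2$ and $\min\{n'/J,M-n'/J\}$ in Lemma~\ref{lem:complete} are at least
\[
Mf'(1-f')\ge(1-2\eta)(1-\eta)\tau^2 .
\]
By \eqref{eq:sizes}, \eqref{eq:w1}, \eqref{eq:w2} and \eqref{eq:w4}, the lemma applies to the core units for large $n$. On $E_1$, replace the core part of $\cA_0$ by a stratified SRS with sizes $V+sw_a$. Outside $E_1$, leave $\cA_0$ unchanged. Call the result $\cA$.

Given the spare part, the core part of $\cA_0$ is an SRS of size $n'$, and the replacement preserves its first- and second-order inclusion probabilities. Hence $\cA$ is SRS-equivalent. The design is defined on unit labels and is the same for all populations under the prior.

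\medskip\noindent\emph{Step 4: the sign cannot be detected.} Let $S_j$ count the sampled spare units that stayed in cell $j$, and let $S'_j$ count those that moved to it. On $E_1$, the file of $\cA$ is determined by the vector of cell counts
\[
\Xi=V+sw_a+S+S' .
\]
Condition on $\cA_0$, $a$, $V$, the file of $\cB$ and any randomization used by the estimator. Under this conditioning, $s$ remains a fair sign independent of $(S,S')$. The $S_j$ are independent beta-binomial variables. The law of $S'$ given $S$ depends only on the group totals of $S$, which are unchanged by adding $\pm w_a$. If $\mathbb P_\pm$ is the conditional law of $\Xi$ given $s=\pm1$, it follows that
\[
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\mathrm{TV}(S+w_a,\,S-w_a),
\]
where $\mathrm{TV}$ denotes total variation distance.

When $Q_j=Q\ge1$, the probability function of $S_j$ is
\[
p_Q(i)\propto(i+1)(i+2)(Q-i+1)(Q-i+2),\qquad0\le i\le Q,
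\]
with a normalizing constant of order $Q^5$. Extend it by zero to $\mathbb Z$. The square root of the displayed product changes by $O(Q)$ between consecutive integers, including at the endpoints. Thus
\[
\sum_{i\in\mathbb Z}\big\{\sqrt{p_Q(i+1)}-\sqrt{p_Q(i)}\big\}^2\le C_1^2/Q^2
\]
for an absolute constant $C_1$. By the triangle inequality, a shift by an integer $k$ has Hellinger distance at most $C_1|k|/Q$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. On $E_1$, \eqref{eq:sizes} and \eqref{eq:w4} now give
\begin{equation}\label{eq:TV}
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\frac{2C_1\|w_a\|}{\min_jQ_j}\le\frac{8C_1cb}\eta\le\eta ,
\end{equation}
provided that $c_0$ is small enough.

\medskip\noindent\emph{Step 5: the risk.} Define
\[
F^\circ=\frac MN\langle\mathbf1,\Gamma_a\rangle+\frac1n\langle S+S',\Gamma_a\rangle .
\]
The first term is the contribution of the core units to $\bar F(ah)$. The second is the mean over the SRS $\cA_0$ of a $[0,1]$-valued variable whose population mean is the contribution of the spare units. Conditioning on the population and on $a$, we obtain
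\begin{equation}\label{eq:proxy}
\E|F^\circ-F_N(ah)|\le\sigma_n+N^{-1/2}\le C\sigma_n .
\end{equation}

Let $\widehat F$ be any estimator. Truncation to $[0,1]$ does not increase its loss, so assume that it takes values there. On $E_1$ we have $S+S'=\Xi-V-sw_a$. Under the conditioning of Step 4, it follows that
\[
\widehat F(ah)-F^\circ=\xi(\Xi)+sg_a
\]
for some function $\xi$. Since $|\xi+g_a|+|\xi-g_a|\ge2|g_a|$, \eqref{eq:TV} shows that the conditional mean of $|\widehat F(ah)-F^\circ|$ is at least $(1-\eta)|g_a|$. The event $E_1$ is independent of $a$. By \eqref{eq:w3} and \eqref{eq:proxy}, the risk averaged over the prior satisfies
\[
\E\|\widehat F-F_N\|_\infty\ge(1-\eta)^2\avg_a|g_a|-C\sigma_n\ge\sigma_n\{(1-10\eta)\Lambda_n-C\}.
\]
Populations outside $E_0$ contribute $o(n^{-1/2})$ to this average. Some population in $E_0$ therefore satisfies the same bound with a larger $C$.
\end{proof}

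\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Part (a) follows from Theorem~\ref{thm:upper} with $\sigma=\sigma_n$ and from Theorem~\ref{thm:lower}, since $\sigma_n$ is of order $n^{-1/2}$. For (b), note that $R^{-1/2}|\varphi(v_1\omega)|\le\kappa(\omega)\le\sum_r|\varphi(v_r\omega)|$. Thus $\Lambda_n$ is bounded if \eqref{eq:criterion} holds and tends to infinity otherwise. The same two theorems finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:HT}]
Replace the responses by their ranks divided by $N$, breaking ties arbitrarily. This cannot decrease the maximum error of $\widehat F_\pi$. Lemma~\ref{lem:smooth}, with $\epsilon\equiv0$ and $\kappa\equiv1$, gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with $\epsilon\equiv0$, $R=1$ and $\nB=n$. The response then equals $x_1$ and is observed in $\cA$. Let $\eta$ decrease to zero.
\end{proof}

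\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Under an SRS-equivalent design, $\FR$ is a proper CDF. Hence $\FR(\widehat T_{\mathrm R}(\alpha)-)\le\alpha\le\FR(\widehat T_{\mathrm R}(\alpha))$, which gives the first claim.

Given any $\widehat T$, define $\widehat F(t)=\sup\{\alpha:\widehat T(\alpha)\le t\}$, with $\sup\emptyset=0$. If $\widehat T(\alpha)\le t$, then $\alpha\le F_N(t)+\rho(\widehat T)$. If $\widehat T(\alpha)>t$, then $\alpha\ge F_N(t)-\rho(\widehat T)$. Therefore $\|\widehat F-F_N\|_\infty\le\rho(\widehat T)$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unimodal} and the entries of Table~\ref{tab:examples}]
By Khinchin's representation of unimodal laws, $\epsilon-\mu$ is distributed as $UZ$, where $U$ is uniform on $(0,1)$ and independent of $Z$. The characteristic function of $U$ satisfies $|\varphi_U(y)-1|\le|y|$ and $|\varphi_U(y)|\le2/|y|$. It follows that
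\[
\big|\kappa(\omega)-\Pr(\omega|Z|\le1)\big|\le2b\,\E\min\{\omega|Z|,(\omega|Z|)^{-1}\}.
\]
The integral of the right side against $d\omega/\omega$ is at most $4b$. Moreover,
\[
\int_1^{\sqrt n}\Pr(\omega|Z|\le1)\frac{d\omega}\omega=\E\min\Big\{\log^+\frac1{|Z|},\ \frac12\log n\Big\}.
\]
Replacing $Z$ by $UZ$ changes the last expression by at most $\E\log(1/U)=1$. This proves the formula, and it shows that \eqref{eq:criterion} is equivalent to $\E\log^+(1/|\epsilon-\mu|)<\infty$.

A unimodal density satisfies $g(y)\le1/|y-\mu|$, so the latter condition implies $\int g\log^+g<\infty$. For the converse, split according to whether $g(y)\ge|y-\mu|^{-1/2}$. Where this holds, $\log^+(1/|y-\mu|)\le2\log^+g(y)$. Elsewhere, use the integrability of $|y-\mu|^{-1/2}\log^+(1/|y-\mu|)$.

The third row of the table follows from the formula, because $\Pr\{\log(1/|\epsilon|)>y\}=(2/y)^\gamma$ for $y\ge2$. So does the last row, because the logarithm of the modulus of a standard normal variable is integrable. The first and fourth rows follow from Plancherel's theorem and the Cauchy--Schwarz inequality. The fifth uses the mean value $2/\pi$ of $|\cos\omega|$.

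For the Cantor law, $\Pr(|\epsilon-\epsilon'|\le y)=O(y^\delta)$ with $\delta=\log2/\log3$. Hence
\[
\frac1\Omega\int_0^\Omega|\varphi(\omega)|^2d\omega=\E\sinc\{\Omega(\epsilon-\epsilon')\}=O(\Omega^{-\delta}).
\]
The Cauchy--Schwarz inequality on dyadic intervals then gives \eqref{eq:criterion}.
\end{proof}

\end{document}
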